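# Approximation Schemes for Demand-based Scheduling of Dual-Criticality Sporadic Tasks on One Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-criticality sporadic tasks are commonly scheduled by EDF with tightened high-criticality deadlines. The known demand-based tests for this strategy, including Easwaran's, are only sufficient, and Easwaran's can be pessimistic by an unbounded factor. For every $\varepsilon>0$ we give a polynomial-time sufficient test that accepts every system that would remain schedulable with all execution times multiplied by $1+\varepsilon$. Deadlines may exceed minimum separations. Schedulability is understood in continuous time, under arbitrary tie-breaking, with tightened deadlines enforced until the criticality switch. We also show that exact analysis is strongly coNP-hard, even for constrained deadlines and arbitrarily small utilization. Hence no pseudo-polynomial test is exact unless P = NP. Finally, we give a deadline tightening strategy, polynomial for fixed $\varepsilon$, that is within a factor $1+\varepsilon$ of the best choice of tightened deadlines.

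## I. Introduction

In Vestal's model of mixed-criticality systems [1], a critical task has an optimistic and a pessimistic worst-case execution time (WCET). All tasks must be served while the optimistic estimates hold, and only the critical ones after an overrun. A successful strategy for one processor is to run Earliest Deadline First (EDF) with artificially tightened deadlines for the critical tasks until an overrun occurs [2], [3].

Easwaran [4] judges such strategies by three properties:

- **P1:** scheduling decisions are cheap at run time.
- **P2:** there is an efficient test that is exact, or tight if exactness is out of reach.
- **P3:** a large share of the feasible systems is accepted.

EDF has P1. This paper concerns P2, and P3 as far as it depends on the choice of tightened deadlines.

Ekberg and Yi [3] bounded the demand before and after the overrun separately. Easwaran [4, Theorems 2 and 3] bounded the two jointly and obtained a dominating test, leaving deadlines larger than minimum separations open. Gu and Easwaran [5] extended the joint bound to more criticality levels. Other sufficient tests appear in [6]–[8]. We know of no earlier efficient test that comes arbitrarily close to exact analysis.

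Picard et al. [9] give an exact test for a fixed deterministic scheduler in discrete time, by exploring an exponentially large automaton. The speed-up bounds of [2] and the hardness results of [10] concern a different question, namely what an optimal scheduler can achieve.

| Test | Deadlines | Complexity | Guarantee |
|---|---|---|---|
| [3], [4], [5] | constrained | pseudo-polynomial at bounded utilization | sufficient |
| [9] | constrained | exponential state space | exact in its discrete model |
| This paper | arbitrary | polynomial for fixed $\varepsilon$ | sufficient, and within $1+\varepsilon$ of exact |

**Contributions.** We prove the following for two criticality levels, in the model of Section II.

1. A demand-based test with running time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length is within a factor $1+\varepsilon$ of exact (Theorem 1). It needs no fixed utilization bound.
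2. Unless P = NP, no pseudo-polynomial test is exact, and the dependence on $1/\varepsilon$ cannot be made polynomial (Theorem 2).
3. Tightened deadlines within a factor $1+\varepsilon$ of optimal can be computed in polynomial time for fixed $\varepsilon$ (Theorem 3). The strategies in [3]–[5] are heuristics.

Analyzing one busy interval across the overrun is the idea of [4]. Trading processor speed for analysis time is familiar from single-criticality EDF [11]. The new ingredient is a system of demand inequalities that tracks how unfinished critical jobs block other jobs, together with a construction that turns any solution into an actual deadline miss.

## II. System Model

A task is $\tau_i=(T_i,D_i,L_i,\{C_i^L,C_i^H\})$. It has minimum separation $T_i$, real deadline $D_i$, criticality $L_i\in\{LC,HC\}$ and WCETs $C_i^L\le C_i^H$, which are equal for LC tasks. Parameters are positive rationals, and $D_i>T_i$ is allowed. The *tightened deadline*, written $D_i^L$ in [4], is $V_i\in(0,D_i]$, with $V_i=D_i$ for LC tasks. Time is continuous, jobs may finish early, and late jobs stay in the system.

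**Scheduling strategy.** Jobs are first scheduled by preemptive EDF on tightened deadlines. The *switch* occurs when an HC job has executed for $C_i^L$ and is unfinished. From then on LC jobs are discarded and EDF uses real deadlines.

Like [4], we fix no tie-breaking rule: at each instant any pending job with the earliest deadline may run, with finitely many changes in bounded time. The system $\tau$ is *schedulable* if in every run

- no tightened deadline is missed before the switch, and
- every HC job meets its real deadline.

The first requirement is the LC condition of [3], [4].

We write $\sigma\tau$ for $\tau$ with all WCETs multiplied by $\sigma$, which amounts to a processor of speed $1/\sigma$. Let $U^L=\sum_i C_i^L/T_i$ and $U^H=\sum_{HC}C_i^H/T_i$. The demand bound functions are

$$dbf^L(x)=\sum_i\max\Big\{0,\Big\lfloor\frac{x-V_i}{T_i}\Big\rfloor+1\Big\}C_i^L,\qquad dbf^H(x)=\sum_{HC}\max\Big\{0,\Big\lfloor\frac{x-D_i}{T_i}\Big\rfloor+1\Big\}C_i^H .$$

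Distances between vectors use the maximum norm, and distances between sets are Hausdorff distances.

## III. Schedulability Tests

### A. Existing schedulability tests

**Proposition 1** ([12]). *Ordinary sporadic tasks meet all deadlines under preemptive EDF on one processor if and only if their total demand bound function is at most $x$ for every $x\ge0$.*

Thus the first requirement holds exactly when $dbf^L(x)\le x$ for all $x$. The condition $dbf^H(x)\le x$ is necessary for the second.

The test of [4, Theorem 2] considers a switch at $t_1$ and a deadline miss at $t_2$. It requires

$$\min\{t_1,\Phi_L(t_1,t_2)\}+\Phi_H(t_1,t_2)\le t_2, \tag{1}$$

where $\Phi_L$ and $\Phi_H$ are the demands that it attributes to $(0,t_1]$ and $(t_1,t_2]$. We start from the following version of the underlying busy-interval argument.

**Lemma 1.** *Suppose that $dbf^L(x)\le x$ and $dbf^H(x)\le x$ for all $x$, but $\tau$ is not schedulable. Then, for a suitable time origin, some run has a switch at $t_1>0$ and a deadline miss at $t_2\ge t_1$ with the following properties. Let $\mathcal K$ be the set of HC jobs with real deadline at most $t_2$ that are not finished by $t_1$.*

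*(a) The jobs of $\mathcal K$ are released at or after $0$. Throughout $[0,t_1)$ the processor executes jobs released at or after $0$ with tightened deadline at most $t_2$.*

*(b) Let $H$ be the total $C^H$ of $\mathcal K$, and let $g(x)$ be the execution that $\mathcal K$ receives in $[0,x)$. Then $H>t_2-t_1+g(t_1)$.*

*Call the jobs outside $\mathcal K$ that execute in $[0,t_1)$ interfering, and let $I$ be their total $C^L$. Then*

$$t_2<I+H\le \max\{U^L,U^H\}\,t_2+2\textstyle\sum_i C_i^H. \tag{2}$$

*Proof.* By Proposition 1, the failure is an HC deadline miss at some $t_2$ no earlier than the switch $t_1$. Let $u\in[t_1,t_2]$ be least such that jobs of $\mathcal K$ execute throughout $[u,t_2)$. If $u>t_1$, no job of $\mathcal K$ is pending just before $u$. The jobs of $\mathcal K$ released from $u$ on then need more than $t_2-u$, contradicting the bound on $dbf^H$.

So $u=t_1$, and $\mathcal K$ needs more than $t_2-t_1$ after $t_1$. By the same bound, some job of $\mathcal K$ is released before $t_1$.

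Take as origin the earliest time from which, until $t_1$, the processor continuously executes jobs with tightened deadline at most $t_2$. No such job is pending just before the origin. This gives (a) and (b).

Since $I\ge t_1-g(t_1)$, we have $I+H>t_2$. Interfering jobs are released in $[0,t_1)$, so $I\le U^Lt_1+\sum_i C_i^L$. The jobs of $\tau_i$ in $\mathcal K$ are released in $[t_1-V_i,\,t_2-D_i]$, an interval of length at most $t_2-t_1$. So $H\le U^H(t_2-t_1)+\sum_i C_i^H$. ∎

### B. New schedulability test

Two effects are not captured by the pair $(t_1,t_2)$ alone. A pending job of $\mathcal K$ blocks every job with a later tightened deadline. Also, whenever no interfering job can run, a job of $\mathcal K$ must run, and it cannot do so for long without causing the switch. We record the first effect by a staircase function and the second by additional inequalities.

After decreasing $\varepsilon$ if necessary, assume $1/\varepsilon\in\{1,2,4,\dots\}$. Put

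$$\Lambda=64/\varepsilon,\qquad B=128/\varepsilon^2,\qquad M=2048/\varepsilon^3,\qquad \delta=1/M,\qquad X=\frac4\varepsilon\sum_iC_i^H .$$

A *scale* is a number $L=2^j$ with $j\in\mathbb Z$. At scale $L$, all times and WCETs are measured in units of $L/M$. In these units let $\bar V_i=\lceil V_i\rceil$.

**Frames.** A *frame* $(P,s,t)$ consists of

- integers $0\le s\le t$ with $M/4<t\le M$, and
- a non-increasing function $P:[0,\infty)\to\{0,\dots,M\}$ that is constant on $[M,\infty)$ and on each $[k,k+1)$, $k\in\mathbb Z$.

Its *corners* are $0$ and the positive integers $a$ with $P(a)<P(a-1)$. Let $R_i$ be the least $x\ge0$ with $x+\bar V_i\ge P(x)$. This is an integer.

**Patterns.** A *pattern* of $\tau_i$ is a finite sequence of release times $r\ge0$, separated by at least $T_i$. It is split into two parts, either of which may be empty:

- a prefix of *interfering* jobs, each with $r+\bar V_i\le t$;
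- for HC tasks only, a suffix of *target* jobs, each with $r+D_i\le t$.

The release time $z_i$ of the first target job must satisfy $z_i\ge R_i-2$. That job is a *filler* if $z_i\le R_i$.

**Demand vectors.** One pattern for each task determines a *demand vector* with the following coordinates:

- $A(v,x)$, for $v\in\{0,\dots,M\}$ and $x\in\delta\mathbb Z\cap[0,M]$, is the total $C^L$ of the interfering jobs with $r<x$ and $r+\bar V_i\le v$.
- $F(a,y)$, for corners $a$ and integers $y\in[a,s]$, is the total $C^L$ of the fillers with $\bar V_i\le P(a)-a$ and $R_i\le y$.
- $H$ is the total $C^H$ of the target jobs.

The dimension is at most $d=O(M^3)$, and the vector is a sum of one vector per task. For any vector with these coordinates and integers $0\le y\le M$, define

$$Z_v(y)=\max_{b\in\delta\mathbb Z\cap[0,y]}\big(b-A(v,b)\big),\qquad G(y)=\sum_{k=0}^{y-1}\big(Z_{P(k)}(k+1)-Z_{P(k)}(k)\big).$$

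The vector is *$\kappa$-critical* if it satisfies at least one of the following conditions:

- **(C1)** $A(M,M)\ge t-B-\kappa$.
- **(C2)** $H\ge\max\{B,\ t-s+G(s)\}-\kappa$, and $F(a,y)\ge G(y)-G(a)-\kappa$ for all its coordinates $F(a,y)$.

The function $G$ estimates the time during which no interfering job can run. To make this precise, fix the patterns. Let *queue $v$* be a work-conserving unit-speed server that receives $C_i^L$ units of work at the release of each interfering job with $r+\bar V_i\le v$. Let $\Gamma(x)$ be the measure of the instants $x'\in[0,x)$ at which queue $P(x')$ is idle. Adding or enlarging jobs can only shrink the set of idle instants of a queue.

**Lemma 2.** *For a demand vector and integers $0\le a\le y\le M$, the quantities $G(y)-G(a)$ and $\Gamma(y)-\Gamma(a)$ differ by at most $1$. Any vector within $\delta$ of a $\kappa$-critical vector is $(\kappa+3)$-critical.*

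*Proof.* With $A$ extended to real arguments, the idle time of queue $v$ in $[0,x)$ is

$$\sup_{0\le b\le x}\big(b-A(v,b)\big). \tag{3}$$

Restricting $b$ to $\delta\mathbb Z$ lowers this by at most $\delta$. So each of the at most $M$ summands of $G(y)-G(a)$ has error at most $\delta$.

A perturbation by $\delta$ changes each summand by at most $2\delta$, and hence $G(y)-G(a)$ by at most $2$. It changes each coordinate by at most $1$. ∎

We first show that every deadline miss produces a critical vector.

**Lemma 3.** *If $U^L,U^H\le1/(1+\varepsilon)$ and $\tau$ is not schedulable, then some frame at some scale $L\in[\min_iV_i,\,4X]$ has a $4$-critical demand vector.*

*Proof.* Note that $U^L,U^H\le1-\varepsilon/2$. Suppose first that $dbf^L(x)>x$ or $dbf^H(x)>x$. Then $\min_i V_i\le x<X$. Choose the scale at which $M/4<x\le M/2$, and take $P\equiv0$, $s=0$ and $t=\lceil x\rceil+1$. Release the jobs counted by the violated function periodically from $0$. For $dbf^L$, make them interfering, which gives (C1). For $dbf^H$, make them targets, which gives (C2) because $t\ge B$.

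Otherwise take the run of Lemma 1. By (2), $\min_iV_i\le t_2<X$. Choose the scale at which $M/4<t_2\le M/2$. Let $p(x)$ be the minimum of $t_2$ and the tightened deadlines of the jobs of $\mathcal K$ released by time $x$. Set

$$P(x)=\lceil p(\lfloor x\rfloor)\rceil+1,\qquad s=\lfloor t_1\rfloor,\qquad t=\lceil t_2\rceil+1 .$$

Use the interfering jobs of the run, with $\mathcal K$ as targets. A job executing at $x\in[0,t_1)$ has tightened deadline at most $p(x)$, with equality if it belongs to $\mathcal K$.

*These are patterns.* A job released after a target job of the same task cannot execute before $t_1$, so interfering jobs come first. They satisfy $r+\bar V_i<t_2+1\le t$. At $x=\lceil z_i\rceil+1$ we have $P(x)\le\lceil z_i+V_i\rceil+1\le x+\bar V_i$. Hence

$$R_i\le\lceil z_i\rceil+1<z_i+2. \tag{4}$$

*Every target job that executes before $t_1$ is a filler.* Such a job is the first target job of its task, and $z_i+V_i=p(z_i)$. Every integer $0\le x<z_i$ therefore satisfies $x+\bar V_i<p(z_i)+1\le P(x)$. So $R_i\ge z_i$.

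*Idle time is covered by $\mathcal K$.* Consider a maximal interval $[a',a'')\subseteq[0,t_1)$ on which $p$ has a constant value $v$. Let $\mathcal J$ be the set of interfering jobs with tightened deadline at most $v$, with execution times capped at $C^L$. The cap changes nothing before $t_1$.

No job of $\mathcal K$ released before $a'$ has tightened deadline at most $v$. So before $a'$ the processor serves $\mathcal J$ whenever a job of $\mathcal J$ is pending, and its backlog at $a'$ equals that of a server dedicated to $\mathcal J$. In $[a',y)$, for $y\le a''$, it serves $\mathcal J$ no more than that server does, and it spends the remaining time on $\mathcal K$. For $x\in[a',a'')$, all of $\mathcal J$ enters queue $P(x)$, because $r+\bar V_i<v+1\le P(x)$. Summing over consecutive intervals gives

$$\Gamma(y)-\Gamma(a')\le g(y)-g(a') \tag{5}$$

whenever $a'\le y\le t_1$ and $a'$ is $0$ or a jump of $p$.

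*The inequalities for $F$.* Let $a$ be a corner and $y\in[a,s]$ an integer. Let $a'\ge0$ be the first time at which $p$ takes the value $p(a)$. Then $a-1<a'\le a$.

A target job that executes in $[a',y-1)$ has tightened deadline at most $p(a)$, so it is released at or after $a'$. Thus $V_i<p(a)-a+1$, and $\bar V_i\le P(a)-a$. By (4), $R_i\le y$. The job is therefore counted in $F(a,y)$, and it executes for at most $C_i^L$ before $t_1$. By Lemma 2 and (5),

$$G(y)-G(a)\le g(y)-g(a')+1\le F(a,y)+2 .$$

*Conclusion.* Lemma 1(b), (5) and Lemma 2 give

$$H>t-s-3+g(s)\ge t-s+G(s)-4.$$

If $H\ge B$, then (C2) holds. Otherwise (2) gives $A(M,M)=I>t-2-B$, and (C1) holds. ∎

The converse is what makes the test tight. Following the patterns literally would not prove it: a filler with a tiny $C_i^L$ could then cause the switch much too early. We release the fillers adaptively instead.

**Lemma 4.** *If some frame at some scale has a $24$-critical demand vector, then $\sigma\tau$ is not schedulable for any $\sigma\ge1+\varepsilon$.*

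*Proof.* Release the interfering jobs as in the patterns, with execution times $(1+\varepsilon)C_i^L$. Under (C1), their work exceeds $t$, since $\varepsilon t>4B$ implies $(1+\varepsilon)(t-B-24)>t$. Their tightened deadlines are at most $t$, so one is missed without any switch.

Now assume (C2). Give the target jobs execution times $(1+\varepsilon)C_i^H$. Release each target job that is not a filler $\Lambda+3$ later than in its pattern. For $x\ge\Lambda$ put $Q(x)=P(x-\Lambda)+\Lambda$. Then $Q(x)\ge P(x)$, and

$$x+V_i>P(R_i)+\Lambda\ge Q(x)\qquad\text{for all }x\ge R_i+\Lambda+1. \tag{6}$$

*Construction.* Before time $\Lambda$, run the interfering jobs by EDF. We maintain a non-increasing *ceiling* $\ell$, initially $\infty$. At each time $x\in[\Lambda,s)$ apply these rules in order.

1. If $Q(x)<\ell$, set $\ell=Q(x)$. This is a *reset*.
2. Release every unreleased filler with $x+V_i\ge\ell$.
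3. If an interfering job with tightened deadline at most $\ell$ is pending, run such a job with the earliest tightened deadline.
4. Otherwise $x$ is a *gap*. Run a filler with tightened deadline $\ell$ that has received less than $C_i^L$. If there is none, lower $\ell$ to the maximum of $x+V_i$ over the unreleased fillers, and return to rule 2.

The construction is *stuck* if rule 4 must lower $\ell$ but no unreleased filler has $x+V_i\ge P(x)$. Until then, $P(x)\le\ell\le Q(x)$. Apart from resets, the choices need to change only at releases, at completions, and when a filler has received $C_i^L$. So there are finitely many events.

By rule 2 and (6), every released target job has tightened deadline at least $\ell$. The schedule is therefore an EDF schedule. No target job reaches $\sigma C_i^L$, so there is no switch.

Target jobs execute only in gaps. At a gap $x$, all jobs of queue $P(x)$ released so far are complete, even with their enlarged execution times. So that queue is idle at $x$. Consequently,

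$$\text{target jobs receive at most }\Gamma(y)-\Gamma(x)\text{ in any interval }[x,y). \tag{7}$$

*The construction is never stuck.* Suppose it is stuck at $y$. The last reset up to $y$ occurs at $a+\Lambda$ for a corner $a$, and it sets $\ell=P(a)+\Lambda$. Let $E$ be the execution of target jobs in $[a+\Lambda,y)$, and put $y'=\lfloor y\rfloor-1\ge a$.

Consider a filler counted in $F(a,y')$.

- It has $y+V_i>R_i+\bar V_i\ge P(y)$. Since the construction is stuck, it has been released.
- It was not released before the reset. Otherwise $V_i\le P(a)-a$ and rule 2 would imply that $\ell$ was already below $P(a)+\Lambda$.
- At the reset it has $x+V_i\le\ell$, and rules 2 and 4 preserve this until its release. So it is released with tightened deadline exactly $\ell$.

After that release, rule 4 cannot lower $\ell$ or get stuck until the filler has received $C_i^L$. Hence, by (C2) and Lemma 2,

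$$E\ge F(a,y')\ge G(y')-G(a)-24\ge\Gamma(y)-\Gamma(a)-27. \tag{8}$$

For an upper bound, let $y_0\le y$ be the first gap at or after $a+\Lambda$, and put $v=P(a)$. When this gap begins, the ceiling is still $v+\Lambda$. So all jobs of queue $v$ released before $y_0$ are complete. For every $b\in[0,a]$ this gives

$$(1+\varepsilon)\big(A(v,y_0)-A(v,b)\big)\le y_0-b,$$

and therefore

$$y_0-A(v,y_0)\ \ge\ b-A(v,b)+\frac{\varepsilon}{1+\varepsilon}(y_0-b)\ \ge\ b-A(v,b)+\frac{\varepsilon\Lambda}{2}.$$

By (3), queue $v$ is idle for at least $\varepsilon\Lambda/2=32$ in $[a,y_0)$. Since $P\le v$ on this interval, $\Gamma(y_0)-\Gamma(a)\ge32$. Now (7) yields

$$E\le\Gamma(y)-\Gamma(y_0)\le\Gamma(y)-\Gamma(a)-32,$$

contradicting (8).

*The releases are legal.* A filler released at $x<s$ has $x+\bar V_i\ge\ell\ge P(x)$, so $x\ge R_i\ge z_i$. By (6), also $x\le R_i+\Lambda+1$. If a filler is still unreleased at $s$, then $R_i+\Lambda+1\ge s$, and we release it at that time. Every filler is thus released in $[z_i,z_i+\Lambda+3]$. All minimum separations hold, and all target jobs have real deadline at most $t+\Lambda+3$.

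*A deadline is missed.* By (7), Lemma 2 and (C2), the target work left at time $s$ is at least

$$(1+\varepsilon)H-G(s)-1\ \ge\ t-s-25+\varepsilon(B-24)\ \ge\ t-s+2\Lambda-49\ >\ t-s+\Lambda+3 .$$

However the run continues, an HC job misses its real deadline. ∎

### C. Evaluating the test

It remains to search for critical vectors. Fix a scale and a frame. Let $n_i$ and $n_i'$ be the numbers of $k\in\{0,1,\dots\}$ with $kT_i+\bar V_i\le t$ and with $kT_i+D_i\le t$, respectively, taking $n_i'=0$ for LC tasks. Every coordinate contributed by $\tau_i$ lies in $[0,w_i]$, where

$$w_i=\max\{n_iC_i^L,\ n_i'C_i^H\}.$$

**Lemma 5.** *For $0<\gamma\le1$, one can compute a list of $2^{\mathrm{poly}(M,1/\gamma)}$ vectors with coordinates in $[0,w_i]$ that is within $\gamma w_i$ of the set of vectors of $\tau_i$. The time is $2^{\mathrm{poly}(M,1/\gamma)}$ times a polynomial in the input length.*

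*Proof.* Let $m=\max\{1,\lceil\gamma n_i\rceil\}$ and $m'=\max\{1,\lceil\gamma n_i'\rceil\}$. Record the following about a pattern:

- for every $m$-th interfering job, the point of $\delta\mathbb Z$, or the open interval between consecutive points, that contains its release;
- the number of target jobs, rounded down to a multiple of $m'$;
- whether a first target job exists, and whether it is a filler.

Each coordinate $A(v,x)$ counts a prefix of the interfering jobs, and the record determines the length of that prefix rounded down to a multiple of $m$. It also determines $F$. So the record gives the vector to within $\gamma w_i$.

There are $2^{\mathrm{poly}(M,1/\gamma)}$ possible records. To decide whether one is realizable, omit the trailing jobs lost in rounding, keeping the first target job. What remains is a system of linear inequalities, some strict, in at most $1/\gamma+1$ release times. List the vectors of the realizable records. ∎

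The next lemma is a standard form of the Shapley–Folkman argument [13].

**Lemma 6.** *If $S_1,\dots,S_k\subseteq[0,\mu]^d$ are finite and nonempty, every point of $\sum_i\operatorname{conv}S_i$ is within $d\mu$ of $\sum_iS_i$.*

*Proof.* The convex coefficients satisfy $k+d$ linear equations, so a basic solution has at most $k+d$ nonzero entries. At most $d$ of the sets then use more than one point. Choose one point from each of them. ∎

**Lemma 7.** *There is a procedure $\mathrm{CHECK}(L)$, running in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length, with these properties:*

- *It fails if some frame at scale $L$ has a $4$-critical demand vector.*
- *It fails only if some frame at scale $L$ has a $19$-critical demand vector.*
- *It depends on the tightened deadlines only through the numbers $\min\{\bar V_i,M+1\}$.*

*Proof.* Consider each of the $2^{O(M)}$ frames. If $\sum_i n_iC_i^L>t$ or $\sum_i n_i'C_i^H>t$, fail. In this case periodic releases give a $0$-critical vector in the frame with $P\equiv0$, $s=0$ and the same $t$.

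Otherwise $\sum_iw_i\le2M$, and all demand coordinates lie in $[0,M]$. Apply Lemma 5 with $\gamma=\delta/(2M)$, so that the errors sum to at most $\delta$. Call $\tau_i$ *heavy* if $w_i>\delta/d$. There are at most $2Md/\delta$ heavy tasks.

Enumerate all $7$-critical vectors $u$ with coordinates in $\delta\mathbb Z\cap[0,M]$, and all choices of listed vectors for the heavy tasks. For each, solve a linear program asking for convex combinations of the listed vectors of the other tasks that bring the total within $2\delta$ of $u$. Fail if any program is feasible.

A $4$-critical demand vector is within $\delta$ of such a $u$ by Lemma 2, and it makes one program feasible. Conversely, a feasible program gives a demand vector within $4\delta$ of $u$, by Lemmas 5 and 6. Four applications of Lemma 2 show that this vector is $19$-critical.

Finally, the procedure uses $V_i$ only through $\bar V_i$, and a task with $\bar V_i>M$ has only the empty pattern. ∎

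**Theorem 1.** *Let $\tau$ be a dual-criticality sporadic task system with arbitrary deadlines and given tightened deadlines, in the model of Section II. Accept $\tau$ if $U^L,U^H\le1/(1+\varepsilon)$ and $\mathrm{CHECK}(L)$ passes at every scale $L\in[\min_iV_i,4X]$. Then:*

1. *Every accepted system is schedulable.*
2. *If $\sigma\tau$ is schedulable for some $\sigma\ge1+\varepsilon$, then $\tau$ is accepted.*
3. *The running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Part 1 follows from Lemmas 3 and 7. For part 2, a failed utilization check means that $\sigma\tau$ has utilization above $1$ in one of the two modes. A failed $\mathrm{CHECK}(L)$ makes $\sigma\tau$ unschedulable by Lemmas 7 and 4. Part 3 holds because the number of scales is polynomial in the input length and $\log(1/\varepsilon)$. ∎

### D. Test properties

**Corollary 1.** *If any correct sufficient test for the model of Section II accepts $(1+\varepsilon)\tau$, then the test of Theorem 1 accepts $\tau$.*

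This is part 2 of the theorem, and it places no limit on the running time of the other test. For fixed $\varepsilon$, the new test may reject a system with a smaller margin that an earlier test accepts. Running both removes this loss at polynomial extra cost.

The test of [4] has no guarantee of this kind for any constant factor.

**Example 1.** For an integer $k\ge6$, let $\tau_1=(k,k,HC,\{1,2\})$ and $\tau_2=(2k^2,k^2,HC,\{k,k\})$, with $V_i=D_i$. At $t_1=k-1$ and $t_2=k$, task $\tau_1$ is in case 2 of [4] and adds $2$ to $\Phi_H$. Task $\tau_2$ is in case 3 and adds $k$ to $\Phi_L$. The left side of (1) is $k+1$, so the system is rejected.

Both modes are plain EDF here, and $\sum_i C_i^H/D_i=3/k$. Hence even $(k/3)\tau$ is schedulable, and Theorem 1 accepts $\tau$ with $\varepsilon=1$.

**Test complexity.** For ordinary sporadic tasks with utilization bounded below $1$, Proposition 1 gives an exact pseudo-polynomial test [12]. The next theorem shows that this does not extend to tightened deadlines. Its reduction is from 3-Partition [14], which has also been used for the analysis of self-suspending tasks [15].

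**Theorem 2.** *Fix $u>0$. Deciding schedulability with given tightened deadlines is strongly coNP-hard, even for integer parameters, $D_i\le T_i$ and $\sum_iC_i^H/T_i\le u$. This remains true under any fixed tie-breaking rule and in discrete time. Unless P = NP, no test has properties 1 and 2 of Theorem 1 with running time polynomial in $1/\varepsilon$ and pseudo-polynomial in the input.*

*Proof.* Assume $u\le1/10$. A 3-Partition instance has integers $a_1,\dots,a_{3m}\in(b/4,b/2)$ with sum $S=mb$. It asks whether they form $m$ groups of sum $b$. Multiply $b$ and all $a_j$ by $N=\max\{100m,\lceil1/u\rceil\}$, keeping their names. For $1\le k\le m$ put

$$x_k=4S+kb+2m+2(k-1),\qquad y_k=x_k+2,$$

and let $T^*=\lceil20/u\rceil S$. The tasks are as follows.

| Task | Level | $C^L$ | $C^H$ | $D$ | $V$ | $T$ |
|---|---|---|---|---|---|---|
| item $j$ | LC | $a_j$ | $a_j$ | $2S$ | $D$ | $T^*$ |
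| block | LC | $4S$ | $4S$ | $8S-2$ | $D$ | $T^*$ |
| separator $k$ | LC | $2$ | $2$ | $8S-4k+2-x_k$ | $D$ | $x_k$ |
| guard $k\ge1$ | HC | $1$ | $3$ | $8S-y_k$ | $D-4k$ | $T^*$ |
| guard $0$ | HC | $1$ | $3S-7m+1$ | $8S$ | $D$ | $T^*$ |

Deadlines are constrained, and every $V_i\ge2S$. Also $\sum_i C_i^H/T_i\le1/(2b)+9S/T^*\le u$. Two jobs of each separator and one job of each other task have total $C^H$ equal to $W=8S+1$.

*A partition gives a deadline miss.* At time $0$ release guard 0, the block, all separators and the first group of items. At $x_k$ release the second job of separator $k$. At $y_k$ release guard $k$ and, if $k<m$, group $k+1$.

At each time, the pending LC jobs have strictly earlier deadlines than the tightened deadlines of the released guards. They occupy all of $[0,y_m)$, where $y_m=5S+4m$. The guards then need $3S-4m+1$ units before their common real deadline $8S$, so one is late. This run has integer times and works with every tie-breaking rule.

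*A deadline miss gives a partition.* Suppose $\sigma\tau$ is not schedulable, where $1\le\sigma\le1+1/W$. Multiplying an amount at most $W$ by $\sigma$ adds at most $1$.

Both demand bound functions of $\sigma\tau$ vanish below $2S$. For $2S\le x<8S-2$ they are at most $\sigma(S+5m+1)<x$. For $x\ge8S-2$ they are at most $\sigma(5S+3m+1+x/10)<x$. So Lemma 1 applies.

From $t_2<I+H\le\sigma(W+t_2/10)$ we get $t_2<10S$. Thus $I+H$ counts at most two jobs of each separator and one job of each other task. Therefore $t_2<\sigma W\le8S+2$.

Guard 0 has a job in $\mathcal K$. Otherwise $I+H\le\sigma(S+7m+1)<2S\le t_2$ if $t_2<8S-2$, and $I+H\le\sigma(5S+7m+1)<t_2$ if $t_2\ge8S-2$. It follows that $t_2\ge8S\ge\sigma(W-2)$. Since $I+H>t_2$, every guard has a job in $\mathcal K$ and every separator has two interfering jobs.

For $k\ge1$, guard $k$ is therefore released before $x_k+4$, with tightened deadline below $8S-4k+2$. The second job of separator $k$ has deadline at least $8S-4k+2$, so it cannot execute between that release and $t_1$. Hence it executes at some instant $e_k\in[x_k,x_k+4)$ with $e_k<t_1$. In the same way, guard 1 prevents the block from executing in $[x_1+4,t_1)$.

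An item released by $e_k$ has deadline below $x_m+4+2S<8S-4m+2$. So no item is pending at $e_k$. Each item therefore executes in at most one of the intervals

$$[0,x_1),\quad[x_1+4,x_2),\quad\dots,\quad[x_{m-1}+4,x_m).$$

The processor is busy throughout these intervals. The first has length $4S+b+2m$, and the others have length $b-2$. Separators and guards execute for at most $\sigma(5m+1)$ before $t_1$. The block contributes at most $4S\sigma$, and only to the first interval.

So the items executing in each interval have $\sum a_j\ge b-5m-5>b-N$. These sums are multiples of $N$, so each is at least $b$. As the total is $mb$, the items form the required partition.

All parameters are polynomially bounded when the 3-Partition instance is written in unary. Taking $\sigma=1$ proves strong coNP-hardness. A test with properties 1 and 2 for some $\varepsilon\in[1/(2W),1/W]$ also distinguishes the two cases, which proves the last claim. ∎

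## IV. Deadline Tightening Strategy

### A. Strategy

The strategy first restricts each HC task to $M$ tightened deadlines. It then reduces each group of tasks with similar real deadlines to a bounded list of joint choices, and combines the groups by dynamic programming. Below, $f$ denotes various computable functions of $\varepsilon$ alone.

The *class* of an HC task is the least power of two $\lambda\ge D_i$. Its *options* are $V_i=\min\{D_i,j\lambda/M\}$ for $j=1,\dots,M$.

**Lemma 8.** *Suppose $\sigma\tau$ is schedulable with some tightened deadlines, where $\sigma\ge1+\varepsilon$. Round each HC task's tightened deadline up to the nearest option. Then $\tau$ has no $22$-critical demand vector at any scale.*

*Proof.* Suppose there is one at scale $L$, and consider a task of class $\lambda$. If $L\ge\lambda$, the unit $L/M$ is a multiple of $\lambda/M$, so rounding has not changed $\bar V_i$. If $L<\lambda$, then $D_i>L$, and the task has no target jobs.

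The same patterns are therefore valid for the original deadlines, with the same $A(M,M)$, $F$ and $H$. The queues only gain jobs, so increments of $\Gamma$ do not increase. By Lemma 2, increments of $G$ increase by at most $2$. The resulting vector is $24$-critical, contradicting Lemma 4. ∎

The options of class $\lambda$ matter only at scales $L\in[\lambda/M,M\lambda]$. At smaller scales $\bar V_i>M$, and at larger scales $\bar V_i=1$, for every option.

**Lemma 9.** *Suppose $U^H\le1$ and the tasks of class $\lambda$ have total $C^H$ at most $\lambda$. In time $f(\varepsilon)$ times a polynomial, one can list $f(\varepsilon)$ assignments of options to this class, called candidates, with the following property. Every assignment can be replaced by a candidate so that, in every frame at every scale, the set of total vectors of the class moves by at most $\lambda/M^4$ in the original time units.*

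*Proof.* Only the scales in $[\lambda/M,M\lambda]$ need attention. There, in the original units, every coordinate of $\tau_i$ is at most its *weight*

$$W_i=(1+M\lambda/T_i)C_i^H.$$

The weights of the class sum to at most $2M\lambda$.

Apply Lemma 5 with $\gamma=1/(16M^5)$ for every option, scale and frame. Divide the listed vectors by $W_i$ and round their coordinates down to multiples of $\gamma$. This gives a family of subsets of a finite grid in $[0,1]^d$, indexed by $j$, $L/\lambda$ and the frame. Call this family the *type* of $\tau_i$. There are at most $q=f(\varepsilon)$ types. Replacing each task's set of vectors by $W_i$ times the corresponding set of its type moves the sum by at most $4\gamma M\lambda$.

Let

$$\mu=\frac{\lambda}{2qM^5(2d+4)},$$

and call a task *small* if $W_i\le\mu$. Group the small tasks of each type greedily into bundles of weight between $\mu$ and $2\mu$, with at most one lighter bundle per type. The candidates are the assignments that use one index $j$ within each bundle. There are at most $2M\lambda/\mu+q=f(\varepsilon)$ bundles and remaining tasks, so there are $f(\varepsilon)$ candidates.

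Given any assignment, keep the options of the tasks that are not small. For each type, line up its bundles and give consecutive runs of them the indices $1,\dots,M$. Cut at the bundle boundaries nearest to the cumulative weights of these indices in the given assignment. The weight of the small tasks with any one type and index changes by at most $4\mu$.

For such a group, with common set $Y\subseteq[0,1]^d$, Lemma 6 places $\sum_i W_iY$ within $d\mu$ of $(\sum_iW_i)\operatorname{conv}Y$. The total change is therefore at most

$$8\gamma M\lambda+qM(2d+4)\mu=\lambda/M^4. \qquad ∎$$

The strategy is as follows.

1. Report failure if $U^L$ or $U^H$ exceeds $1/(1+\varepsilon)$, or if some class $\lambda$ has total $C^H$ above $\lambda$.
2. Compute the candidates of every nonempty class.
3. Find one candidate per class such that $\mathrm{CHECK}(L)$ passes at every scale $L\in[\min_iD_i/M,\,4X]$. Return these deadlines, or report failure if there is no such choice.

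**Theorem 3.** *For dual-criticality sporadic tasks with arbitrary deadlines, in the model of Section II, this strategy runs in time $f(\varepsilon)$ times a polynomial in the input length. If it returns tightened deadlines, $\tau$ is schedulable with them. It returns tightened deadlines whenever $\sigma\tau$ is schedulable with some choice of tightened deadlines for some $\sigma\ge1+\varepsilon$.*

*Proof.* Returned deadlines pass the test of Theorem 1, so $\tau$ is schedulable with them.

Suppose $\sigma\tau$ is schedulable with some choice. Step 1 passes, because a class with total $C^H$ above $\lambda$ would give $dbf^H(\lambda)>\lambda$. Round the choice as in Lemma 8, and replace the assignment of each class by a candidate as in Lemma 9.

At scale $L$, at most $2\log_2M+1\le M$ classes matter. Each has $\lambda\le ML$, so it moves the demand vectors by at most $L/M^3$, which is $M^{-2}$ units of that scale. The total change is at most $\delta$. By Lemmas 2 and 8, no $19$-critical demand vector exists. By Lemma 7, every check passes.

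For the running time, $\mathrm{CHECK}(L)$ depends only on the candidates of the classes in $[L/M,ML]$. Process the scales in increasing order, retaining the combinations of candidates for this window that extend to a choice passing all checks so far. There are $f(\varepsilon)$ combinations per window and polynomially many scales. ∎

### B. Comparison with exhaustive search

The gain over [4] persists when its test is combined with exhaustive search over integer deadlines.

**Example 2.** Let

$$\tau_1=(2,2,HC,\{1,1\}),\quad \tau_2=(10^4,190,HC,\{40,80\}),\quad \tau_3=(10^4,190,LC,\{40,40\}).$$

For integer tightened deadlines, the LC condition forces $79\le V_2\le190$. Evaluate (1) at $t_2=190$ and $t_1=V_2-40$, so that $\Delta=t_2-t_1\le151$. The formulas of [4] give

$$\Phi_H\ge80+\lfloor\Delta/2\rfloor>\Delta,\qquad \Phi_L+\Phi_H\ge95+80+39>190 .$$

So (1) fails for every integer choice.

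Now take $V_1=2$, $V_2=100$ and $\sigma=17/16$. Both demand bound functions of $\sigma\tau$ are at most $x$. Suppose $\sigma\tau$ is not schedulable, and apply Lemma 1. The inequality $t_2<\sigma(t_2/2+120+0.012\,t_2)$ gives $t_2<280$, so $\tau_2$ and $\tau_3$ contribute at most one job each.

The job of $\tau_2$ is in $\mathcal K$, since otherwise $I+H\le dbf^L(t_2)\le t_2$. Its release $r$ satisfies $r\le t_2-190<90$. Its tightened deadline is thus below $190$, and $\tau_3$ does not execute in $[r,t_1)$.

Put $h=t_2-\min\{r,t_1\}\ge190$. The work relevant from time $\min\{r,t_1\}$ on consists of that job of $\tau_2$ and at most $h/2+1$ jobs of $\tau_1$. Lemma 1(b) then gives $h<\sigma(81+h/2)$, which is false for $h\ge190$. So $\sigma\tau$ is schedulable, and the strategy of Theorem 3 succeeds on $\tau$ with $\varepsilon=1/16$.

## V. Conclusions

For two criticality levels, the pessimism of demand-based analysis of EDF with tightened deadlines can be reduced to any factor $1+\varepsilon$ in polynomial time. This holds for arbitrary deadlines, and also when the tightened deadlines must be chosen. For given tightened deadlines, no pseudo-polynomial test removes the pessimism entirely unless P = NP.

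These are complexity results. The dependence on $\varepsilon$ is far too large for direct implementation, and we report no simulations. Accepted systems are safe under every tie-breaking rule, but Lemma 4 uses the freedom to alternate among jobs with equal deadlines. We have not proved the $1+\varepsilon$ guarantee relative to one prescribed rule, or for more than two criticality levels.
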